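# The Largest Face-Closed Domains for Aggregation of Weak Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang showed that if a domain of weak preferences, with total indifference excluded, admits a unanimous, anonymous, and face-monotonic social welfare function, then its components are contractible. We measure how far this condition is from being sufficient for face-closed domains, that is, for subcomplexes of the preference complex. On $n\ge 3$ alternatives, such a domain can be contractible and contain $n!-1$ strict preferences. We prove that when a social welfare function with the three properties exists, the largest possible number of strict preferences is exactly $2^n-3$ for every even number of agents, and $3^{\,n-O(n/\log n)}$ for every odd number of agents greater than one. The upper bounds come from a counting condition. The domain has no more strict preferences than preferences with two indifference classes in the even case, or with three in the odd case. The lower bounds come from two constructions, one based on circular arcs and the other on error-correcting codes.

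## 1 Introduction

Impossibility theorems in social choice can often be avoided by restricting the preferences that agents may report. This raises two questions: which restrictions work, and how many preferences can they keep? For continuous, unanimous, and anonymous aggregation on a finite CW complex, Chichilnisky and Heal (1983) and Weinberger (2004) showed that the answer to the first question is contractibility of the components. The second question has mostly been studied for majority rule, as the search for large Condorcet domains (Fishburn 1996). Their maximum size is exponential in the number of alternatives (Raz 2000); see Karpov et al. (2026) for recent constructions.

Fang (2026) brought the topological condition to finite sets of weak preferences, replacing continuity by *face-monotonicity*. This axiom says that if agents merge adjacent indifference classes, then the social preference can change only by such mergers. Fang proved that contractibility of the components is still necessary. Results of this kind for finite posets under weaker identities are due to Larose and Zádori (2005) and Meyer and Opršal (2024). Fang left open whether the condition is sufficient, in particular for single-peaked preferences.

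This paper studies the second question in Fang's model. We consider *face-closed* domains, in which an agent who may report a preference may also report any coarsening of it other than total indifference. Let $M(n,m)$ be the largest number of strict preferences in a face-closed domain on $n$ alternatives that admits a unanimous, anonymous, and face-monotonic social welfare function for $m$ agents.

**Theorem 5.4.** *Let $n\ge3$ and $m\ge2$.*

*(i) If $m$ is even, then $M(n,m)=2^n-3$.*

*(ii) If $m$ is odd, then $3^{\,n-\kappa n/\log n}\le M(n,m)\le 3^n-3\cdot2^n+3$, where $\kappa$ is an absolute constant.*

Contractibility alone permits $n!-1$ strict preferences. The three axioms reduce this to an exponential number, whose base depends only on the parity of the population. For large $n$, a single domain can thus be aggregated for every odd population while being exponentially larger than any face-closed domain that can be aggregated for an even one. The counting condition behind the theorem also shows that the single-peaked domain admits no such function for any $m\ge 2$ once $n\ge11$.

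Some hypothesis like face-closure is needed. Face-monotonicity is vacuous on the domain consisting only of the $n!$ strict preferences. Connectedness is not enough either: Fang's fixed-extrema domains are connected, admit aggregation, and contain $(n-1)!$ strict preferences.

Section 2 describes social welfare functions through their values on vertices. Section 3 proves the upper bounds. Section 4 constructs the extremal domains for even populations. Section 5 treats odd populations, with the details of the construction given in Appendix A.

## 2 Face-Closed Domains and Vertex Rules

In this section, we recall the preference complex and give two ways of building domains that admit aggregation.

Let $\mathcal A$ be a set of $n\ge3$ alternatives, and let $m\ge2$ be the number of agents. We identify the weak preference with indifference classes $B_1\succ\cdots\succ B_k$ with the chain of sets
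$$\{B_1,\ B_1\cup B_2,\ \dots,\ B_1\cup\dots\cup B_{k-1}\}.$$
These chains are the simplices of the *preference complex* $\Sigma(\mathcal A)$, and Fang's face order is inclusion of simplices.

The vertices of $\Sigma(\mathcal A)$ are the $2^n-2$ nonempty proper subsets of $\mathcal A$. Its edges are the $3^n-3\cdot2^n+3$ preferences with three classes. Its *chambers* are the strict preferences. We write a chamber as a word listing the alternatives from best to worst, so its $n-1$ vertices are its nonempty proper initial segments.

**Definition 2.1.** A *face-closed domain* is the set $P$ of nonempty simplices of a subcomplex $K\subseteq\Sigma(\mathcal A)$ with at least one vertex. We call $K$ *$m$-aggregable* if there is a map $F\colon P^m\to P$ that is

- *unanimous*: $F(\sigma,\dots,\sigma)=\sigma$;
- *anonymous*: $F$ is invariant under permutations of its arguments;
- *face-monotonic*: if $\sigma_i\subseteq\tau_i$ for all $i$, then $F(\sigma_1,\dots,\sigma_m)\subseteq F(\tau_1,\dots,\tau_m)$.

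**Theorem 2.2** (Fang 2026, Proposition 3.6 and Theorem 3.9). *If $K$ is $m$-aggregable, then every connected component of $|K|$ is contractible.*

The space $|\Sigma(\mathcal A)|$ is a sphere, and deleting one open chamber leaves a ball. Hence Theorem 2.2 does not exclude a face-closed domain with $n!-1$ strict preferences.

For vertices $u,v$ of $K$, write $u\approx v$ if $\{u,v\}\in K$, allowing $u=v$. The complex is *flag* if every set of pairwise related vertices is a simplex. A *vertex profile* is an $m$-tuple of vertices. It is *aligned* if its entries form a simplex.

**Definition 2.3.** A *vertex rule* on $K$ is a symmetric map $f$ from vertex profiles to vertices such that

(V1) $f(\sigma_1\times\dots\times\sigma_m)\in K$ for all nonempty $\sigma_1,\dots,\sigma_m\in K$;

(V2) $f(p)$ is an entry of $p$ whenever $p$ is aligned.

**Lemma 2.4.** *A subcomplex $K$ is $m$-aggregable if and only if it has a vertex rule.*

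*Proof.* Given $F$, choose a vertex $f(p)\in F(\{p_1\},\dots,\{p_m\})$ depending only on the multiset of entries of $p$. Face-monotonicity gives
$$f(\sigma_1\times\dots\times\sigma_m)\subseteq F(\sigma_1,\dots,\sigma_m),$$
which proves (V1). If $p$ is aligned, take every $\sigma_i$ to be its set of entries. Unanimity then gives (V2).

Conversely, given $f$, put $F(\sigma_1,\dots,\sigma_m)=f(\sigma_1\times\dots\times\sigma_m)$. This map takes values in $P$ by (V1), and it is anonymous and face-monotonic. It is unanimous by (V2). ∎

Let $a\in\mathcal A$, and let $\Gamma\subseteq\Sigma(\mathcal A\setminus\{a\})$ be generated by a set of chambers $w$. We write $a\Gamma$ for the subcomplex of $\Sigma(\mathcal A)$ generated by the chambers $aw$. After identifying each vertex $U$ of $\Gamma$ with $U\cup\{a\}$, this is the cone over $\Gamma$ with apex $\{a\}$.

**Lemma 2.5.** *Suppose that $\Gamma$ is flag. Let $g$ be a symmetric map that selects an entry from each aligned profile of $\Gamma$. Suppose that $g(p)\approx g(q)$ whenever $p,q$ are aligned and $p_i\approx q_i$ for all $i$. Then $a\Gamma$ is $m$-aggregable.*

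*Proof.* Let $f$ equal $g$ on the aligned profiles of $\Gamma$, and let it equal the apex on all other profiles. An aligned profile of the cone either contains the apex or is aligned in $\Gamma$, so (V2) holds. The values of $f$ on a product of simplices, other than the apex, are pairwise related in $\Gamma$. Since $\Gamma$ is flag, (V1) follows. ∎

**Lemma 2.6.** *Let $K$ be $m$-aggregable and let $\sigma\in K$ be nonempty. Let $v$ be a vertex outside $K$ with $\sigma\cup\{v\}\in\Sigma(\mathcal A)$. Adding $\sigma\cup\{v\}$ and its faces to $K$ gives an $m$-aggregable complex.*

*Proof.* Let $f$ be a vertex rule on $K$, and fix a linear order on $\sigma$. Put $f'(v,\dots,v)=v$. In any other profile $p$, replace each occurrence of $v$ by the least entry of $p$ that lies in $\sigma$. If there is no such entry, use the least element of $\sigma$. Call the result $p'$ and put $f'(p)=f(p')$. The map $f'$ is symmetric.

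Suppose that $p\neq(v,\dots,v)$ is aligned and contains $v$. Its other entries lie in $\sigma$, so $p'$ is aligned and all its entries are entries of $p$. This proves (V2).

For (V1), suppose first that every $\sigma_i$ contains $v$. Then all the $\sigma_i$ lie in $\sigma\cup\{v\}$, and (V2) applies. Otherwise, put $\sigma_i'=\sigma$ if $v\in\sigma_i$ and $\sigma_i'=\sigma_i$ if not. Then $f'(\prod_i\sigma_i)\subseteq f(\prod_i\sigma_i')\in K$. ∎

## 3 A Counting Condition for Social Aggregation

In this section, we label each maximal simplex of an aggregable complex by one or two of its vertices, in such a way that different simplices receive different labels. A related fact in graph theory is that every nontrivial maximal clique of a hereditary clique-Helly graph has an edge lying in no other maximal clique (see McKee 2012). Our labels come from the rule, and a label may be contained in several maximal simplices.

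Fix a vertex rule $f$ on $K$ and put $h=\lfloor m/2\rfloor$.

**Definition 3.1.** Let $C$ be a maximal simplex of $K$. A vertex $y\in C\setminus B$ *defeats* a subset $B\subseteq C$ if $f(p)=y$ for some $p\in(B\cup\{y\})^m$ with at most $h$ entries equal to $y$. A subset $G\subseteq C$ *generates* $C$ if every $B$ with $G\subseteq B\subsetneq C$ is defeated by some vertex of $C\setminus B$.

The set $C$ generates itself. The empty set does not generate $C$, because $h<m$. A subset of $C$ that contains a generating set is again generating.

**Lemma 3.2.** *Every maximal simplex has a generating set of size one if $m$ is even, and of size at most two if $m$ is odd.*

*Proof.* Put $d=1$ for even $m$ and $d=2$ for odd $m$, so that $(d+1)h\ge m$. Let $G$ be a minimal generating set of $C$, and suppose that $|G|\ge d+1$. Choose $p\in G^m$ in which no vertex occurs more than $h$ times. By (V2), the vertex $y=f(p)$ lies in $G$.

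Let $G\setminus\{y\}\subseteq B\subsetneq C$. If $y\in B$, then $B$ is defeated because $G$ generates $C$. If $y\notin B$, then $p$ shows that $y$ defeats $B$. Thus $G\setminus\{y\}$ generates $C$, contrary to minimality. ∎

**Lemma 3.3.** *No set generates two distinct maximal simplices.*

*Proof.* Suppose that $G$ generates both $C$ and $C'\ne C$, and put $\sigma=C\cap C'$. Since $G\subseteq\sigma\subsetneq C$, some $y\in C\setminus C'$ defeats $\sigma$. Let $p$ be a profile witnessing this.

Choose $B$ maximal subject to
$$\sigma\subseteq B\subseteq C',\qquad B\cup\{y\}\in K.$$
Such sets exist because $\sigma\cup\{y\}\subseteq C$. As $C'$ is a maximal simplex, $B\neq C'$. Hence some $z\in C'\setminus B$ defeats $B$, with a witnessing profile $q$.

Since $2h\le m$ and $f$ is symmetric, we may permute $q$ so that no index $i$ has both $p_i=y$ and $q_i=z$. Define simplices
$$\sigma_i=\begin{cases}B\cup\{y\},&p_i=y,\\ B\cup\{z\},&p_i\ne y.\end{cases}$$
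Their product contains $p$, $q$, and the constant profile at each vertex of $B$. By (V1) and (V2), we get $B\cup\{y,z\}\in K$. This contradicts the maximality of $B$. ∎

**Theorem 3.4.** *Let $K\subseteq\Sigma(\mathcal A)$ be $m$-aggregable, with $k_0$ vertices and $k_1$ edges.*

*(i) If $m$ is even, then $K$ has at most $k_0$ maximal simplices.*

*(ii) For every $m\ge2$, the complex $K$ has at most $k_1$ chambers and at most $k_0+k_1$ maximal simplices.*

*Proof.* Assign to each maximal simplex a generating set as in Lemma 3.2. Any such assignment is injective by Lemma 3.3. A chamber has $n-1\ge2$ vertices, so for the bound on chambers we may enlarge its generating set to an edge. ∎

For even $m$, this gives at most $2^n-2$ chambers. The topological condition lowers the bound by one.

**Proposition 3.5.** *If $m$ is even, then an $m$-aggregable complex $K\subseteq\Sigma(\mathcal A)$ has at most $2^n-3$ chambers.*

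*Proof.* Repeating each of two arguments $m/2$ times shows that $K$ is $2$-aggregable, so we may assume $m=2$. Orient each edge by writing $u\to v$ if $f(u,v)=v$. A vertex $u$ generates a chamber $C$ exactly when every vertex of $C$ can be reached from $u$ by a directed path inside $C$.

Suppose that $K$ has $2^n-2$ chambers. By Lemmas 3.2 and 3.3, every vertex $u$ then generates exactly one chamber $C(u)$, and no chamber has two generating vertices. We claim that
$$x\in C(u),\quad x\to y,\quad y\approx u\quad\Longrightarrow\quad y\in C(u).\tag{3.1}$$
Suppose that $z\to z'$ in $C(u)$ and $y\approx z$. The image of $\{x,z'\}\times\{y,z\}$ under $f$ contains $y$ and $z'$, so $y\approx z'$. Following directed paths from $u$, we find that $y$ is related to every vertex of $C(u)$. Related vertices are comparable under inclusion, and $C(u)$ is a maximal chain. This proves (3.1).

Taking $x=u$ shows that the set $O(u)$ of out-neighbors of $u$ lies in $C(u)$. It is nonempty because $u$ generates $C(u)$ and $n\geq 3$. Moreover, there is no directed triangle $u\to x\to y\to u$. Otherwise (3.1) would put $y$ in $C(u)$, and $y$ would be a second generating vertex.

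Every nonempty simplex is therefore a transitive tournament and has a unique source. The simplices with source $u$ are exactly the sets $\{u\}\cup\tau$ with $\tau\subseteq O(u)$. Hence the Euler characteristic is
$$\chi(K)=\sum_u\ \sum_{\tau\subseteq O(u)}(-1)^{|\tau|}=0.$$
By Theorem 2.2, $\chi(K)$ equals the number of components, which is positive. This is a contradiction. ∎

**Example 3.6.** The single-peaked domain consists of the chains of nonempty proper intervals in a linear ordering of $\mathcal A$. It is contractible (Fang 2026, Section 5) and has $2^{n-1}$ chambers. It has fewer than $\binom{n+1}2$ vertices. It also has fewer than $\binom{n+3}4$ edges, since a nested pair of intervals is given by four weakly increasing endpoints.

We have $2^{n-1}>\binom{n+1}2$ for $n\ge5$, and $2^{n-1}>\binom{n+3}4$ for $n\ge11$. By Theorem 3.4, the domain is not $m$-aggregable when $m$ is even and $n\ge5$, or when $m\ge2$ is arbitrary and $n\ge11$. We do not claim that these thresholds are optimal.

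## 4 Circular Domains and Even Populations

In this section, we show that Proposition 3.5 is sharp. A *gallery* is a sequence of chambers in which each step swaps two neighboring alternatives, and so replaces exactly one vertex. We use a closed gallery in which every vertex enters exactly once. Such galleries are familiar as encodings of simple monotone Venn diagrams (see Mamakani et al. 2012). We need an additional separation property, so we give a direct construction.

**Lemma 4.1.** *For every finite set $\mathcal B$ with at least two elements, there is a gallery $w_0,\dots,w_\ell$ in $\Sigma(\mathcal B)$ such that*

*(a) each vertex of $\Sigma(\mathcal B)$ occurs during a nonempty interval of times;*

*(b) no $w_t$ contains both a vertex of $w_0$ and a vertex of $w_\ell$.*

*In particular, $w_0$ and $w_\ell$ have no common vertex.*

*Proof.* For $\mathcal B=\{1,2\}$, take $12,21$. Given a gallery for $\mathcal B$ and a new alternative $c$, form
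$$cw_\ell,\ \dots,\ cw_0,\quad\text{(descent)},\quad w_0c,\ \dots,\ w_\ell c,\tag{4.1}$$
where the descent moves $c$ down through $w_0$ one position at a time. Call a vertex *upper* if it contains $c$ and *lower* otherwise.

The vertex $\{c\}$ occurs exactly in the first part of (4.1). For a vertex $U$ of $\Sigma(\mathcal B)$, the vertex $U\cup\{c\}$ occurs during an interval of the first part. It occurs later only if $U$ is a vertex of $w_0$, in which case that interval continues through an initial portion of the descent. The lower vertices behave symmetrically. This proves (a).

The first chamber of (4.1) has only upper vertices, and the last has only lower vertices. A chamber meeting both must lie strictly inside the descent, so its lower vertices are vertices of $w_0$. None of these is a vertex of $w_\ell c$. This proves (b). ∎

We close up (4.1) by an *ascent* that moves $c$ up through $w_\ell$, from $w_\ell c$ back to $cw_\ell$. Let $\Gamma$ be the complex generated by this closed gallery. Place its chambers at consecutive integer points of a circle. For each vertex $v$, let $I_v$ consist of the times at which $v$ occurs, together with every unit segment whose two endpoints are such times.

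The ascent extends the occurrence intervals just as the descent does. Hence each $I_v$ is a proper closed arc, possibly a point. A set of vertices is a simplex of $\Gamma$ exactly when its arcs have a common point.

**Lemma 4.2.** *No family of at most four arcs $I_v$ covers the circle.*

*Proof.* Suppose that such a family exists. The descent begins at a time covered only by upper arcs and ends at a time covered only by lower arcs. By connectedness, a lower and an upper arc of the family meet strictly inside the descent. Their vertices are $U$ and $U'\cup\{c\}$, where $U,U'$ are vertices of $w_0$. In the same way, the ascent gives vertices $W$ and $W'\cup\{c\}$, where $W,W'$ are vertices of $w_\ell$. These four vertices are distinct, so their arcs form the whole family.

Deleting $c$ from any chamber of the closed gallery gives some $w_t$. By Lemma 4.1(b), the first two arcs are disjoint from the last two. This contradicts the connectedness of the circle. ∎

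The selection used next is the usual leftmost-endpoint operation on interval graphs (compare Feder and Hell 1998).

**Proposition 4.3.** *Let $n\ge4$ and $a\in\mathcal A$, and construct $\Gamma$ as above on $\mathcal A\setminus\{a\}$. Then $a\Gamma$ has $2^{n-1}-2$ chambers and is $m$-aggregable for every $m\ge2$.*

*Proof.* Consider a family of pairwise intersecting arcs. Its union is covered by three members: any fixed one, and those extending furthest beyond its two ends. By Lemma 4.2, we can cut the circle outside this union. The arcs become pairwise intersecting intervals of a line, so they have a common point. Thus $\Gamma$ is flag.

For an aligned profile $p$, the union of the arcs $I_{p_i}$ is covered by two of them and is a proper arc. Let $g(p)$ be the entry whose arc begins where this union begins. This vertex is unique, because only one vertex enters at each step.

Suppose that $p,q$ are aligned and $p_i\approx q_i$ for all $i$. The union of all their arcs is covered by four arcs, so we may again work on a line. Write $I_v=[l(v),r(v)]$, and let $g(p)=p_i$ and $g(q)=q_j$. By symmetry, assume that $l(p_i)\le l(q_j)$. Then
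$$l(p_i)\le l(q_j)\le l(q_i)\le r(p_i),$$
so $g(p)\approx g(q)$. Lemma 2.5 now shows that $a\Gamma$ is $m$-aggregable.

Each of the $2^{n-1}-2$ vertices enters exactly once, so the closed gallery has that many steps. Its chambers are distinct. Indeed, the arcs of a chamber intersect in an interval, so a chamber occurring twice would occur at two consecutive times. ∎

**Theorem 4.4.** *For every $n\ge3$, some subcomplex of $\Sigma(\mathcal A)$ has $2^n-3$ chambers and is $m$-aggregable for every $m\ge2$.*

*Proof.* For $n=3$, start from one vertex of the hexagon $\Sigma(\mathcal A)$ and apply Lemma 2.6 five times along a path.

For $n\ge4$, start from $a\Gamma$. Let $x_0,\dots,x_s$ be the gallery (4.1) contained in $\Gamma$. Beginning at $ax_0$, move $a$ to the bottom one position at a time, and then follow $x_0a,\dots,x_sa$. By Lemma 4.1(a), each step introduces a new vertex, and the new vertices are exactly the nonempty subsets of $\mathcal A\setminus\{a\}$. Lemma 2.6 applies at each of these $2^{n-1}-1$ steps. The final number of chambers is
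$$(2^{n-1}-2)+(2^{n-1}-1)=2^n-3.\qquad∎$$

## 5 Doubly Nested Domains and Odd Populations

For odd $m$, Theorem 3.4 allows one chamber for every edge. In this section, we approach that bound using complexes on which two medians can be taken at once.

**Definition 5.1.** A complex $\Gamma$ generated by chambers is *doubly nested* if its chambers can be labeled by pairs of finite words $(s,t)$, and its vertices $v$ by pairs of words $(\alpha(v),\beta(v))$, so that
$$v\text{ lies in the chamber }(s,t)\iff \alpha(v)\text{ is a prefix of }s\text{ and }\beta(v)\text{ is a prefix of }t.$$

No condition is imposed on which pairs $(s,t)$ occur.

**Proposition 5.2.** *If $\Gamma\subseteq\Sigma(\mathcal A\setminus\{a\})$ is doubly nested, then $a\Gamma$ is $m$-aggregable for every odd $m\ge3$.*

*Proof.* In a set of pairwise related vertices, the $\alpha$-words are pairwise comparable in the prefix order, and so are the $\beta$-words. Choose a vertex with the longest $\alpha$-word and one with the longest $\beta$-word. A chamber containing these two contains the whole set. Thus $\Gamma$ is flag.

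Call an entry $u$ of an aligned profile $p$ *central* if each of the sets
$$A(u,p)=\{i:\alpha(u)\text{ is a prefix of }\alpha(p_i)\},\qquad B(u,p)=\{i:\beta(u)\text{ is a prefix of }\beta(p_i)\}$$
is a strict majority of the agents. Since $m$ is odd, a strict majority of the entries have an $\alpha$-word of at most the median length. The same holds for $\beta$. An entry belonging to both majorities is central. Let $g(p)$ be the first central entry in a fixed ordering of the vertices of $\Gamma$.

Let $p,q$ be aligned with $p_i\approx q_i$ for all $i$, and put $u=g(p)$ and $v=g(q)$. Choose $i\in A(u,p)\cap A(v,q)$ and a chamber $(s,t)$ containing $p_i$ and $q_i$. Both $\alpha(u)$ and $\alpha(v)$ are prefixes of $s$, so they are comparable. Likewise, $\beta(u)$ and $\beta(v)$ are comparable.

By symmetry, assume that $\alpha(v)$ is a prefix of $\alpha(u)$. If $\beta(v)$ is a prefix of $\beta(u)$, then every chamber containing $u$ contains $v$. Otherwise $\beta(u)$ is a prefix of $\beta(v)$. Choose $j\in A(u,p)\cap B(v,q)$ and a chamber $(s',t')$ containing $p_j$ and $q_j$. Then $\alpha(u)$ is a prefix of $s'$ and $\beta(v)$ is a prefix of $t'$, so this chamber contains both $u$ and $v$. In either case $u\approx v$, and Lemma 2.5 applies. ∎

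The main difficulty is to fit a large doubly nested complex inside the preference complex.

**Theorem 5.3.** *For all sufficiently large $n$, the preference complex on $n-1$ alternatives has a doubly nested subcomplex with at least $3^{\,n-O(n/\log n)}$ chambers. Each of these chambers has an edge that lies in no other chamber of the subcomplex.*

We prove this in Appendix A. The main result follows.

**Theorem 5.4.** *Let $n\ge3$ and $m\ge2$.*

*(i) If $m$ is even, then $M(n,m)=2^n-3$.*

*(ii) If $m$ is odd, then $3^{\,n-\kappa n/\log n}\le M(n,m)\le 3^n-3\cdot2^n+3$, where $\kappa$ is an absolute constant.*

*Proof.* Part (i) combines Proposition 3.5 and Theorem 4.4. The upper bound in (ii) follows from Theorem 3.4(ii). For large $n$, the lower bound follows from Proposition 5.2 and Theorem 5.3. Enlarging $\kappa$ covers the finitely many remaining values of $n$, since $M(n,m)\ge1$. ∎

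We also obtain the growth rates when all preferences are counted.

**Corollary 5.5.** *The largest total number of weak preferences in an $m$-aggregable face-closed domain on $n$ alternatives is $\Theta(4^n)$ for even $m\ge2$, and $6^{\,n-O(n/\log n)}$ for odd $m\ge3$. The implied constants do not depend on $m$.*

*Proof.* Each maximal simplex has fewer than $2^{n-1}$ nonempty faces, so the upper bounds follow from Theorem 3.4. For $n\ge4$, each of the $2^{n-1}-1$ attachments in Theorem 4.4 adds $2^{n-2}$ simplices. In the cone over the complex of Theorem 5.3, each chamber has $2^{n-3}$ faces containing its distinguished edge, and these lie in no other chamber. ∎

We do not know whether the error term $n/\log n$ in the odd case can be reduced. Our rules are also designed only to meet the three axioms, and the effect of adding a Pareto condition remains to be determined.

## Appendix A: Proof of Theorem 5.3

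We build one chamber for each pair $S\subseteq T$ in a large family. The chamber lists $S$ first, then $T\setminus S$ block by block from right to left, and finally the complement of $T$. During the middle stage, an initial segment looks like $S$ to the left of the current block and like $T$ to its right. This is nearly the structure required by Definition 5.1.

The obstacle is the current block, where a partly completed segment reveals neither $S$ nor $T$. We resolve this by listing one element of $T\setminus S$ early and another late. Their identities encode the contents of the block. We locate them using the checksum of Varshamov and Tenengolts (1965) for correcting a single asymmetric error. A pair of checksums is shared by a whole row of blocks, so the cost is only a constant factor per block.

### A.1 The family of pairs

Put $b=\lfloor\frac12\log_2n\rfloor$ and $L=b2^b$, and assume that $n$ is large enough that $b\ge16$. Let $R$ be the largest integer with
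$$(R+3)L+R2^b+3\le n-1,$$
and put $N=R2^b$. Then
$$N=O(n/\log n),\qquad RL=n-O(n/\log n),\qquad R\log(L+1)=O(\sqrt n).\tag{A.1}$$

Divide the $n-1$ alternatives into three groups:

- a linearly ordered set $X$, made of consecutive *rows* $X_{-1},X_0,\dots,X_{R+1}$ of size $L$;
- *markers* $c_{-1},c_0,\dots,c_{N+1}$;
- a linearly ordered set $Z$ of leftover alternatives.

Cut $X_1\cup\dots\cup X_R$ into consecutive *blocks* $Y_1,\dots,Y_N$ of size $b$, so that each of these rows contains $2^b$ blocks. Put $Y_0=X_{-1}\cup X_0$ and $Y_{N+1}=X_{R+1}$. We write $Y_{\le j}=Y_0\cup\dots\cup Y_j$, and define $Y_{<j}$, $Y_{\ge j}$, and $Y_{>j}$ similarly.

Number the elements of each row $1,\dots,L$. The *checksum* of a subset of a row is the sum of its numbers modulo $L+1$. Suppose that at most one element is added to a set of known checksum. The checksum of the result tells us whether an element was added, and which one. The same is true if at most one element is removed.

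For each block $Y_j\subseteq X_r$ with $1\le j\le N$, we will choose injections
$$\varepsilon_j\colon 2^{Y_j}\to X_{r-2},\qquad \delta_j\colon 2^{Y_j}\to X_{r+1}.$$
Given $S\subseteq T\subseteq X$, the *early signal* and the *late signal* of this block are
$$e_j=\varepsilon_j(T\cap Y_j),\qquad d_j=\delta_j(S\cap Y_j).$$

**Proposition A.1.** *There are injections $\varepsilon_j,\delta_j$ and a family $E$ of at least $3^{\,n-O(n/\log n)}$ pairs $S\subseteq T\subseteq X$ such that*

*(i) $Y_0\cup Y_{N+1}\subseteq T\setminus S$ for every pair in $E$;*

*(ii) the $2N$ signals of each pair in $E$ are distinct elements of $T\setminus S$;*

*(iii) for every row $X_r$, the checksums of $S\cap X_r$ and of $T\cap X_r$ are constant on $E$.*

*Proof.* Consider the pairs that satisfy (i) and have at least $L/4$ elements of $T\setminus S$ in every row. For a uniformly random nested pair of subsets of one row, the size of the difference has mean $L/3$ and variance $2L/9$. By Chebyshev's inequality, it is below $L/4$ with probability at most $32/L\le1/2$. Hence there are at least $(3^L/2)^R$ pairs under consideration.

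Choose the injections independently and uniformly, which is possible because $2^b\le L$. For a fixed pair, the signals are independent, and each is uniform in its target row. A row receives at most $2\cdot2^b\le L/8$ signals. If we expose the signals one at a time, each is therefore a previously unused element of $T\setminus S$ with conditional probability at least $1/8$. Thus (ii) holds with probability at least $8^{-2N}$.

Fix injections for which at least this proportion of the pairs satisfy (ii). By (i), only the rows $X_1,\dots,X_R$ have checksums that can vary. Keeping the most frequent list of checksums gives
$$|E|\ge 3^{RL}\,2^{-R}\,8^{-2N}\,(L+1)^{-2R}.$$
The estimate now follows from (A.1). ∎

### A.2 The chambers and their vertices

For $(S,T)\in E$ and $0\le j\le N+1$, let $D_j$ be the set of elements of $(T\setminus S)\cap Y_j$ that are not signals. Define the chamber
$$w(S,T)=Z,\ S,\ c_{N+1},\ D_{N+1},\ (c_N,e_N,D_N,d_N),\ \dots,\ (c_1,e_1,D_1,d_1),\ c_0,\ D_0,\ c_{-1},\ X\setminus T,$$
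where each set is listed in increasing order. By Proposition A.1(ii), every alternative occurs exactly once. Let $\Gamma$ be the complex generated by these chambers.

The segment ending with $c_{N+1}$ determines $S$, and the segment ending just before $c_{-1}$ determines $T$. Hence distinct pairs give distinct chambers.

From now on, the injections and the checksums in Proposition A.1 are regarded as known.

**Proposition A.2.** *Let $(S,T)\in E$, and let $U$ be a vertex of $w(S,T)$. We can assign an initial segment $I$ and a final segment $J$ of $X$ so that*

*(a) the data $I$, $J$, $S\cap I$, and $T\cap J$ are determined by $U$ alone;*

*(b) $U$ is a vertex of $w(S',T')$ for every $(S',T')\in E$ with $S'\cap I=S\cap I$ and $T'\cap J=T\cap J$.*

*Proof.* The markers in $U$ determine which of the following cases holds.

*Case 1: $U$ contains no marker.* Let $I$ be the shortest initial segment containing $U\cap X$, and let $J=\varnothing$. Then $S\cap I=U\cap X$. Both claims follow because $S$ is listed in increasing order.

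*Case 2: $U$ contains $c_{N+1}$ but not $c_N$.* Take $I=X$ and $J=\varnothing$. We have $S=(U\cap X)\setminus Y_{N+1}$, which gives (a). All signals in $Y_{N+1}$ are late, so $D_{N+1}$ depends only on $S$. This gives (b).

*Case 3: $U$ contains $c_0$ but not $c_{-1}$.* Take $I=\varnothing$ and $J=X$. Here $U\cap X$ is $T$ with a final portion of $D_0$ removed, so $T=(U\cap X)\cup Y_0$. All signals in $Y_0$ are early, so $D_0$ depends only on $T$. Both claims follow.

*Case 4: $U$ contains $c_{-1}$.* Let $I=\varnothing$, and let $J$ be the shortest final segment containing $X\setminus U$. Then $J\setminus T=X\setminus U$. Both claims follow as in Case 1.

*Case 5: $U$ contains $c_j$ but not $c_{j-1}$, where $1\le j\le N$.* Put
$$I=\begin{cases}Y_{\le j},&d_j\notin U,\\ Y_{<j},&d_j\in U,\end{cases}\qquad\quad J=\begin{cases}Y_{>j},&e_j\notin U,\\ Y_{\ge j},&e_j\in U.\end{cases}$$

We prove (b) first. Since $e_i\in Y_{<i}$ and $d_i\in Y_{>i}$, the set of elements of $X$ preceding $c_k$, for $0\le k\le N$, is
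$$Q_k=\bigl((S\cap Y_{\le k})\cup(T\cap Y_{>k})\cup\{e_i:i>k\}\bigr)\setminus\{d_i:i\le k\}.\tag{A.2}$$
This set depends only on $S\cap Y_{\le k}$ and $T\cap Y_{>k}$. If $e_j\notin U$, then $U\cap X=Q_j$. If $d_j\in U$, then $U\cap X=Q_{j-1}$. So (b) holds in these two situations.

Otherwise $U\cap X$ consists of $Q_j$, $e_j$, and an initial portion of $D_j$. The signals lying in $Y_j$ are of the form $e_i$ with $i>j$ or $d_i$ with $i<j$. Hence $Q_j$, $e_j$, and $D_j$ all depend only on $S\cap Y_{\le j}$ and $T\cap Y_{\ge j}$. This proves (b).

For (a), let $X_r$ be the row containing $Y_j$. By (A.2), the set $U$ has the following form outside $Y_j$:

- On $Y_{<j}$, it is $S$ together with the early signals $e_i$ with $i>j$, and possibly $e_j$.
- On $Y_{>j}$, it is $T$ without the late signals $d_i$ with $i<j$, and possibly without $d_j$.

We recover the required data in six steps. Rows outside $X_1,\dots,X_R$ send no signals, and nonexistent rows are ignored.

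1. On the rows with index at least $r+2$, the set $U$ agrees with $T$. On the rows with index at most $r-3$, it agrees with $S$.
2. The early signals in $X_r$ are determined by $T\cap X_{r+2}$. Removing them from $U$ gives $S$ on $X_r\cap Y_{<j}$.
3. We now know $d_i$ for the blocks $Y_i\subseteq X_r$ with $i<j$. Adding these to $U\cap X_{r+1}$ gives either $T\cap X_{r+1}$ or that set without $d_j$. The checksum decides which and recovers $T\cap X_{r+1}$. If $d_j$ is missing, the checksum identifies it, and the injectivity of $\delta_j$ gives $S\cap Y_j$.
4. The early signals in $X_{r-1}$ are determined by $T\cap X_{r+1}$. Removing them from $U\cap X_{r-1}$ gives $S\cap X_{r-1}$.
5. The late signals in $X_r$ are determined by $S\cap X_{r-1}$. Adding them to $U$ gives $T$ on $X_r\cap Y_{>j}$.
6. We now know $e_i$ for the blocks $Y_i\subseteq X_r$ with $i>j$. Removing these from $U\cap X_{r-2}$ gives either $S\cap X_{r-2}$ or that set with $e_j$ added. The checksum decides which and recovers $S\cap X_{r-2}$. If $e_j$ is present, the checksum identifies it, and the injectivity of $\varepsilon_j$ gives $T\cap Y_j$.

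These steps determine $I$, $J$, $S\cap I$, and $T\cap J$. ∎

*Proof of Theorem 5.3.* Label $w(S,T)$ by $(s,t)$, where $s$ is the indicator word of $S$ read along $X$ from left to right, and $t$ is the indicator word of $T$ read from right to left. For a vertex $U$ of this chamber, let $\alpha(U)$ be the prefix of $s$ of length $|I|$, and let $\beta(U)$ be the prefix of $t$ of length $|J|$.

By Proposition A.2(a), these words do not depend on the chamber containing $U$. By Proposition A.2(b), every chamber whose label extends them contains $U$. Hence $\Gamma$ is doubly nested, and Proposition A.1 gives the number of its chambers.

Finally, take a vertex of $w(S,T)$ from Case 2 and one from Case 3. The first determines $S$ and the second determines $T$, so the edge joining them lies in no other chamber of $\Gamma$. ∎
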